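# Entropy-Free Rates for Large Margin Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Shen (2007) bounded the Bayesian regret of semi-supervised ψ-learning (SPSI) by rates that solve entropy equations and deteriorate as the kernel becomes richer. This article shows that entropy can be removed from the theory. For every bounded kernel, SPSI attains the rate $n_u^{-\alpha}$ in the unlabeled sample size, up to an approximation error, where $\alpha$ is the exponent converting grouping risk into regret. This rate needs no variance condition and has no logarithmic factor. The labeled rate also becomes entropy-free, and a data-driven choice between two explicit sets of regularizers replaces oracle tuning. For overlapping groups, a variant of SPSI attains a second entropy-free rate. Matching minimax lower bounds are proved over stated ranges of the exponents and sample sizes. In the Gaussian kernel example of Wang and Shen, the variant improves the unlabeled rate from about $n_u^{-1/2}$ to $n_u^{-(\theta+1)/2}$.

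**Keywords:** grouping, minimax rates, ψ-learning, sample compression

## 1. Introduction

Labels are often scarce while inputs are plentiful. Large margin methods use the extra inputs by pushing the decision boundary away from them, and leave the labels to decide which of the resulting groupings is relevant. This article asks how fast the error of such a method decreases with each of the two sample sizes.

We observe independent pairs $(X_i,Y_i)_{i=1}^{n_l}$ with $Y_i\in\{-1,1\}$, and independent inputs $(X_j)_{j=n_l+1}^{n}$ from the same marginal distribution. Here $n=n_l+n_u$ and $3\le n_l\le n_u$.

The main theorem of Wang and Shen (2007, Theorem 3), hereafter WS, gives oracle-tuned SPSI the regret rate
$$\min\big(\delta_{n_l}^{2\alpha_f},\ \max(\delta_{n_u}^{2\alpha_g},\Delta)\big).\tag{1}$$
The exponents $\alpha_f,\alpha_g$ convert surrogate risks into regret, $\Delta$ is an approximation error, and $\delta_m$ solves an entropy equation. For entropy of order $\varepsilon^{-\rho}$ with $0<\rho<2$, and variance exponent one, $\delta_m^2$ is of order $m^{-2/(2+\rho)}$.

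Later work has taken several routes. Wang, Shen and Pan (2009) use an iteratively refined loss to recover the complete-data rate, again determined by entropy. Rigollet (2007) and Singh, Nowak and Zhu (2008) estimate density clusters, and Frei et al. (2022) analyze self-training in mixture models. Balcan and Blum (2010) apply uniform convergence to an unlabeled loss. Hanneke and Kpotufe (2019, 2024) combine two samples adaptively, taking the rate for each as an input.

In supervised learning, margin bounds are free of dimension (McAllester, 2003). Those holding uniformly over a ball must contain a term of order $\log m/m$ (Grønlund, Kamma and Larsen, 2020; Larsen and Schalburg, 2025). Bousquet et al. (2020) and Hanneke and Kontorovich (2021) remove logarithms for the support vector machine, which is convex and sees every label. SPSI has neither property.

Our main result replaces (1) by
$$s_n=\min\big(s_f,\ \Delta+n_u^{-\alpha_g}\big),\qquad s_f=\begin{cases}(\log n_l/n_l)^{1/(2-\beta)},&\alpha_f=1,\\ n_u^{-\alpha_f},&\alpha_f>1,\end{cases}\tag{2}$$
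where $\beta$ is the labeled variance exponent. The improvement is polynomial whenever the entropy is polynomial. When $\alpha_f>1$, the condition from which WS obtain a rate in $n_l$ already yields a rate in $n_u$.

The principal new ingredient is a branching construction. It covers all near-minimizers of the nonconvex cost by a bounded number of convex cells, and places the SPSI solution close to the minimum-norm point of one cell. We then apply the block argument of Bousquet et al. (2020). A second ingredient, for overlapping groups, is that the nonconvex part of the grouping risk is controlled by the regret itself. The labeled rate uses the PAC-Bayes method.

Section 2 describes the methods and Section 3 their tuning. Section 4 presents the theory, followed by a discussion in Section 5. Proofs are in the appendices.

## 2. Methodology

### 2.1 Semi-supervised ψ-Learning

Let $\mathcal F$ be a separable reproducing kernel Hilbert space containing the constants, with measurable kernel satisfying $K(x,x)\le1$. Then $|f(x)|\le\|f\|$. Unlike WS, we absorb the intercept into the kernel, so it is penalized. Let
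$$\psi(z)=2\min(1,(1-z)_+),\qquad U(z)=2(1-|z|)_+.$$
SPSI takes a global minimizer $(\hat f_C,\hat g_C)$ over $\mathcal F^2$ of
$$s(f,g)=C_1\sum_{i=1}^{n_l}\psi(Y_if(X_i))+C_2\sum_{j=n_l+1}^nU(g(X_j))+\frac{C_3}2\|f-g\|^2+\frac12\|g\|^2,\tag{3}$$
and classifies by $\mathrm{Sign}(\hat f_C)$, with $\mathrm{Sign}(0)=1$. All minimizers are chosen measurably.

Write $P_l,P_u$ for the two sample means, $\eta(x)=E(Y|X=x)$ and $\sigma=\mathrm{Sign}(\eta)$. The Bayesian regret, the excess ψ-risk and the disagreement are
$$e(f)=E|\eta|I(\mathrm{Sign}f\ne\sigma),\qquad e_\psi(f)=E\psi(Yf)-E(1-|\eta|),\qquad d(f,g)=P(\mathrm{Sign}f\neq\mathrm{Sign}g).$$
Given $X$, the excess ψ-risk equals $(1+|\eta|)U(f)/2$ if $\mathrm{Sign}f=\sigma$, and $2|\eta|+(1-|\eta|)U(f)/2$ otherwise. Hence
$$\max\big(2e(f),\tfrac12EU(f)\big)\le e_\psi(f)\le2e(f)+EU(f).\tag{4}$$

WS assume that the ψ-risk is minimized in $\mathcal F$ by a Bayes rule. This has a strong consequence.

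**Lemma 1** *Suppose that $g$ is a local minimizer of $EU$ over $\mathcal F$, or that $g$ minimizes $e_\psi$ over $\mathcal F$ and $e(g)=0$. Then $|g(X)|\ge1$ almost surely.*

### 2.2 A Screened Version for Overlapping Groups

By Lemma 1, a grouping without a margin must be defined through a penalized risk
$$Q(g)=EU(g(X))+\tfrac\mu2\|g\|^2,\qquad \mu>0.$$
In this case we use the labels only to screen candidates, so that their noise does not enter the fit.

Let $T(z)=\max(-1,\min(z,1))$. For constants $R,e_0,m_0$ specified in Section 4, put
$$\hat{\mathcal G}=\Big\{g:\ \|g\|\le R,\ \ P_l[YT(g/m_0)]\ge\sup_{\|g'\|\le R}P_l[YT(g'/m_0)]-e_0/2\Big\}.$$
The screened estimate $\hat g_\mu$ minimizes $P_uU(g)+\frac\mu2\|g\|^2$ over $\hat{\mathcal G}$.

## 3. Tuning

Fix $R\ge1$ and $e_0>0$, and set
$$W=2R^2/e_0,\qquad M^2=2R^2+4W,\qquad B=4M+1.$$
For a confidence parameter $t\ge1$, let
$$\lambda=c_1\Big(\frac{\log n_l+t}{n_l}\Big)^{1/(2-\beta)},$$
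where $c_1$ is a large constant depending only on $a_2$ in Assumption A below. We need only two SPSI fits:
$$\hat f_1=\hat f_C\ \text{ with }\ C=\big((4n_l\lambda)^{-1},\,0,\,1\big),\qquad \hat f_2=\hat f_C\ \text{ with }\ C=\big(W/n_l,\,36M^4,\,16M^2\big).$$

To choose between them, reserve a validation sample of $n_l$ further labeled points, for instance by halving the original sample. Let $N_1$ count the validation points misclassified by $\hat f_1$ alone, and $N_2$ those misclassified by $\hat f_2$ alone. Define
$$\tilde f=\begin{cases}\hat f_1,&N_2-N_1>\sqrt{2t(N_1+N_2)},\\ \hat f_2,&\text{otherwise.}\end{cases}$$
The principle of keeping the auxiliary fit unless the labels reject it follows Hanneke and Kpotufe (2019).

## 4. Statistical Learning Theory

### 4.1 Assumptions and Theorems

**Assumption A.** (Classification) Some $f^*$ with $\|f^*\|\le R$ and $e(f^*)=0$ minimizes $e_\psi$ over $\mathcal F$. For some $\alpha_f\ge1$ and $0\le\beta\le1$,
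$$e(f)\le a_1e_\psi(f)^{\alpha_f}\quad\text{if }\|f\|\le B,\tag{5}$$
$$d(f,f^*)\le a_2\,e_\psi(f)^\beta(1+\|f\|^2)^{1-\beta}\quad\text{for }f\in\mathcal F.\tag{6}$$
If $\alpha_f>1$, then $e_0$ is chosen so that $4^{\alpha_f}a_1e_0^{\alpha_f-1}\le1/2$.

The labeled conditions of WS imply Assumption A. Their (13) gives (5), which holds automatically with exponent one by (4). Also, $V=\psi(Yf)-\psi(Yf^*)$ satisfies $EV^2\ge2d(f,f^*)$ by Lemma 1. So their variance condition (14), with exponent $\beta_f$, gives (6) with $\beta=\min(\beta_f,1)$.

**Assumption B.** (Grouping) For some $\mu\ge0$, $Q$ has a local minimizer $g^*$ with $\|g^*\|\le R$ and $E|\eta|I(\sigma g^*<m_0)\le e_0/8$, where $m_0>0$. For some $\alpha_g>0$ and $\Delta\ge0$,
$$e(g)\le\Delta+a_3\big(Q(g)-Q(g^*)\big)_+^{\alpha_g}\quad\text{if }\|g\|\le B\text{ and }e(g)\le e_0.\tag{7}$$

With $\Delta=e(g^*)$, inequality (7) is a local version of condition (13) of WS for grouping. Localization is necessary, because $U$ is even and vanishes at the constant functions $\pm1$. The grouping risk of WS also has a quadratic term, whose weight tends to zero for their admissible regularizers. The case $\mu=0$ drops that term. The case $\mu>0$ keeps a fixed quadratic term, centered at zero. We impose no entropy condition and no variance condition for grouping.

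**Assumption C.** (Noise) For some $0\le\gamma\le1$, $d(g,\sigma)\le a_4e(g)^\gamma$ for all $g\in\mathcal F$.

This is the condition of Tsybakov (2004). It is void for $\gamma=0$, with $0^0=1$, and is used only when $\mu>0$.

Below, $c$ denotes positive constants depending only on the constants in the assumptions being used. They do not depend on $\Delta$, $t$, the sample sizes, the kernel or the input dimension.

**Theorem 2** *(Entropy-free probability bounds for SPSI) Let $t\ge1$.*

*(i) Under Assumption B with $\mu=0$,*
$$P\big(e(\hat f_2)>\Delta+c(t/n_u)^{\alpha_g}\big)\le\exp(-t)+c\exp(-n_l/c).$$

*(ii) Under Assumption A with $\alpha_f>1$,*
$$P\big(e(\hat f_2)>c(t/n_u)^{\alpha_f}\big)\le\exp(-t)+c\exp(-n_l/c).$$

*(iii) Under Assumption A, $P(e(\hat f_1)>c\lambda)\le\exp(-t)$.*

Taking the best of these bounds, and integrating the tail in (i), gives the following.

**Corollary 3** *Under Assumptions A and B with $\mu=0$, $\inf_Ce(\hat f_C)=O_p(s_n)$ as $n_u\ge n_l\to\infty$, with $s_n$ as in (2). Under Assumption B with $\mu=0$ alone,*
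$$Ee(\hat f_2)\le\Delta+cn_u^{-\alpha_g}+c\exp(-n_l/c).$$

Thus a number of labels of order $\log n_u$ suffices for the unlabeled rate.

For comparison, the probability bound of WS can tend to zero only if $n_u\delta_{n_u}^2\to\infty$ and $n_l\delta_{n_l}^{2(2-\beta)}\to\infty$. In that case $n_u^{-\alpha_g}$ is always of smaller order than $\delta_{n_u}^{2\alpha_g}$, and $s_f$ exceeds $\delta_{n_l}^{2\alpha_f}$ by at most a logarithmic factor. For entropy of order $\varepsilon^{-\rho}$ and variance exponent one, the power of $n_u$ improves by the factor $1+\rho/2$.

The next result removes the oracle infimum over $C$.

**Theorem 4** *(Tuning) Under Assumption A, $e(\tilde f)\le\min(c\lambda,e(\hat f_2))$ with probability at least $1-5\exp(-t)$.*

So $\tilde f$ satisfies all the applicable bounds of Theorem 2 at once, with at most $5\exp(-t)$ added to each failure probability. It does not require knowing $\Delta$ or $\alpha_g$, or whether Assumption B holds.

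The constant in Theorem 2(i) grows exponentially in a power of $R$. At the price of a logarithm, the dependence becomes polynomial and no exact minimizer is needed. This allows $g^*$ to vary with the sample sizes.

**Theorem 5** *(Approximate groupings) Suppose that some $g^*$ has $\|g^*\|\le R$, $EU(g^*)\le\xi$ and $e_\psi(g^*)\le e_0/2$. Suppose also that $e(g)\le\Delta+a_3(EU(g))^{\alpha_g}$ whenever $\|g\|\le B$ and $e(g)\le e_0$. For $t\ge1$, put*
$$\zeta=\xi+\frac{R^2\log n_u+t}{n_u},\qquad C=\Big(\frac W{n_l},\ \frac{R^2}{4n_u\zeta},\ 16M^2\Big).$$
*Then, with $c$ depending only on $e_0$,*
$$P\big(e(\hat f_C)>\Delta+a_3(c\zeta)^{\alpha_g}\big)\le2\exp(-t)+c\exp\big(-n_l/(cR^2)\big).$$

When the groups overlap, $EU(g^*)$ need not be small. Entropy can still be dispensed with.

**Theorem 6** *(Overlapping groups) Under Assumptions B and C with $\mu>0$, let*
$$\chi=\frac{\alpha_g}{\max(1,\,2-2\alpha_g\gamma)}.$$
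*Then for $t\ge1$,*
$$P\Big(e(\hat g_\mu)>c\big(\Delta+(t/n_u)^{\chi}\big)\Big)\le\exp(-t)+c\exp(-n_l/c).$$

The rate is again $n_u^{-\alpha_g}$ once $\alpha_g\gamma\ge1/2$. Below this threshold the exponent is smaller, and the next theorem shows that the loss is unavoidable.

**Theorem 7** *(Lower bounds) In each case below there are a kernel and fixed values of the remaining constants with the following property. For all $\Delta\ge0$ and $3\le n_l\le n_u$, and every estimator $\bar f$, some distribution satisfying the stated assumptions obeys the stated bound.*

*(i) For Assumptions A and B with $\mu=0$ and $0<\beta\le1/\max(\alpha_f,\alpha_g)$,*
$$P\big(e(\bar f)\ge s_n/c\big)\ge1/2.$$

*(ii) For Assumptions B and C with $\mu=4$ and any $\alpha_g,\gamma$,*
$$P\Big(e(\bar f)\ge\min\big(n_l^{-1/(2-\gamma)},\ \Delta+n_u^{-\chi}\big)/c\Big)\ge1/4.$$

Part (i) shows that (2) is minimax in the stated range, including the logarithm in the labeled term. Part (ii) shows that Theorem 6 is minimax whenever its rate is at most $n_l^{-1/(2-\gamma)}$. In particular, neither unlabeled exponent can be improved for any $\alpha_g$.

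### 4.2 Theoretical Examples

The assumptions for both examples are verified in Appendix B.

**Linear learning:** Let $X$ lie in the unit ball of a separable Hilbert space, and let $K(x,z)=(1+\langle x,z\rangle)/2$. Suppose that $X$ follows an equal mixture of two log-concave distributions whose supports are separated by a slab. Suppose also that $\eta\ge\eta_0>0$ on one support and $\eta\le-\eta_0$ on the other.

Assumption B holds with $\mu=\Delta=0$ and $\alpha_g=1$. Hence $e(\hat f_2)=O_p(1/n_u)$ as $n_u\ge n_l\to\infty$, however slowly the covariance eigenvalues decay.

**Kernel learning:** Take the example in Section 6.2 of WS. The two coordinates of $X$ are independent with density $q(z)=\frac12(\theta+1)|z|^\theta$ on $[-1,1]$, and $\eta(x)=\eta_0\mathrm{Sign}(x_{(1)})$ with $\eta_0>0$. We allow any $\theta>0$. Let
$$K(x,z)=\tfrac12\big(1+k(x_{(1)}-z_{(1)})\,k(x_{(2)}-z_{(2)})\big),$$
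where $k(u)=\exp(-u^2/(2\varsigma^2))$ with fixed $\varsigma$, or $k(u)=\exp(-|u|)$.

Assumptions B and C hold with $\mu=4$, $\Delta=0$, $\gamma=1$ and $\alpha_g=(\theta+1)/2$. Therefore
$$e(\hat g_\mu)=O_p\big(n_u^{-(\theta+1)/2}\big)\qquad\text{as }n_u\ge n_l\to\infty.$$
For the Gaussian kernel, WS state the rate $\min(n_l^{-1},n_u^{-1/2})$ up to logarithms, for every $\theta\ge1$. The arbitrarily fast rates that they report for linear rules thus extend to nonlinear ones.

## 5. Discussion

For a target of bounded norm, the rate of large margin semi-supervised learning is determined by the conversion and noise exponents. The richness of the kernel does not enter.

Several questions remain. The estimators are global minimizers, and we make no claim about the stationary points returned by difference convex programming. Tuning still requires the constants $R,e_0,\beta,a_2$, and the screened estimate requires $\mu$ and $m_0$. We have not determined the minimax rate outside the ranges of Theorem 7, nor whether Theorem 2(i) holds with a constant polynomial in $R$.

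## Appendix A. Technical Proofs

Lemmas 8–11 are stated and proved at the end of this appendix.

**Proof of Lemma 1:** Among functions $f$ with the same signs as $g$ almost surely, the risk in question equals $E[w(X)U(f(X))]$, with $w=1$ or $w=(1+|\eta|)/2$. For small $v>0$, the function $(1+v)g$ has strictly smaller risk unless $P(0<|g|<1)=0$. Given this, $(1+v)g+v$ has the same signs as $g$, and has strictly smaller risk unless $P(g=0)=0$. ∎

**Proof of Theorem 2:** Step 1 localizes the fit. Steps 2–4 prove parts (i)–(iii).

**Step 1:** Let $C_1=W/n_l$ and $C_3=16M^2$. Suppose that
$$\|g^*\|\le R,\qquad e_\psi(g^*)\le e_0/2,\qquad C_2\sum_jU(g^*(X_j))\le R^2/2.$$
Comparison with $(g^*,g^*)$ gives
$$s(\hat f,\hat g)\le WP_l\psi(Yg^*)+R^2\le M^2/2.\tag{8}$$
Consequently
$$\|\hat g\|\le M,\qquad\|\hat f-\hat g\|\le1/4,\qquad\|4\hat f\|\le B,\tag{9}$$
and $P_l\psi(Y\hat f)\le P_l\psi(Yg^*)+e_0/2$.

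By Lemma 10, the empirical and true ψ-risks differ by at most $e_0/2$ throughout $\{\|f\|\le B\}$, except with probability $c\exp(-n_l/(cR^2))$. Here $c$ depends only on $e_0$. Off that event, $e_\psi(\hat f)\le2e_0$, and (4) gives $e(\hat f)\le e_0$.

**Step 2:** Under Assumption B with $\mu=0$, Lemma 1 gives $EU(g^*)=0$. Also $e(g^*)\le e_0/8$, so $e_\psi(g^*)\le e_0/4$. By Step 1, except with probability $c\exp(-n_l/c)$, we may apply (7) to $4\hat f_2$:
$$e(\hat f_2)=e(4\hat f_2)\le\Delta+a_3\big(EU(4\hat f_2)\big)^{\alpha_g}.$$
Lemma 8 now proves (i).

**Step 3:** Let $\alpha_f>1$, $\|f\|\le B$ and $e(f)\le e_0$. By (4) and (5),
$$e(f)\le a_1(4e(f))^{\alpha_f}+a_1(2EU(f))^{\alpha_f}\le\tfrac12e(f)+a_1(2EU(f))^{\alpha_f}.$$
By Lemma 1, $EU(f^*)=0$. Hence Assumption B holds with $g^*=f^*$, $m_0=1$, $\mu=\Delta=0$ and $\alpha_g=\alpha_f$. Part (ii) follows from (i).

**Step 4:** We may assume $\lambda\le1$. Minimizing (3) over $g$ shows that $\hat f_1$ minimizes $P_l\psi(Yf)+\lambda\|f\|^2$.

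Let $\phi(z)$ equal $2$ for $z<-1/8$, $3/2$ for $|z|\le1/8$, and $0$ for $z>1/8$. For $f\in\mathcal F$, let $h$ be its perturbation in Lemma 11 with $m=n_l$. Put
$$\ell(h)=\phi(Yh(X))-\psi(Yf^*(X)),\qquad D=E_hE\ell(h),\qquad b=E_hP(|h(X)|\le1/8).$$
The event $|h(x)-f(x)|\le1/16$ has probability at least $1-1/n_l$ for each $x$. On this event:

- $\phi(yh(x))\le\psi(yf(x))$ for $y=\pm1$;
- $|f(x)|\le1/16$ implies $|h(x)|\le1/8$;
- $|h(x)|>1/8$ implies that $h(x)$ and $f(x)$ have the same sign.

By Lemma 1, $\psi(Yf^*)=2I(Y\ne\mathrm{Sign}f^*)$. So the conditional mean of $\ell(h)$ given $X$ is $1/2+|\eta|$ where $|h|\le1/8$, and $2|\eta|I(\mathrm{Sign}\,h\ne\sigma)$ elsewhere. It follows that $D\ge(b+e(f))/2$ and $b\ge\frac12P(|f|\le1/16)$. Using (4), we obtain
$$e_\psi(16f)\le2e(f)+4b\le8D,\qquad E_hE\ell(h)^2\le8D+4d(f,f^*)+4/n_l.$$
Also $E_hP_l\ell(h)\le P_l[\psi(Yf)-\psi(Yf^*)]+2/n_l$.

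Take $\kappa=\kappa_0\lambda^{1-\beta}$. Applying (6) to $16f$ and using $u^\beta v^{1-\beta}\le u+v$ gives
$$\kappa\,d(f,f^*)\le\kappa_0a_2\big(8D+\lambda(1+256\|f\|^2)\big).$$
Choose $\kappa_0\le1/2$ small and then $c_1$ large, both depending only on $a_2$, so that $4/n_l\le\lambda/2$ and
$$\kappa\big(8D+4d(f,f^*)\big)\le\frac D2+\frac\lambda4(1+\|f\|^2),\qquad\frac{256\|f\|^2\log(2n_l)+t}{n_l\kappa}\le\frac\lambda4(1+\|f\|^2).$$
By Lemma 11, with probability at least $1-\exp(-t)$, every $f$ satisfies
$$D/2\le P_l[\psi(Yf)-\psi(Yf^*)]+\lambda+\lambda\|f\|^2/2.$$
At $f=\hat f_1$ the first term on the right is at most $\lambda(R^2-\|\hat f_1\|^2)$. Thus $D+\lambda\|\hat f_1\|^2\le4R^2\lambda$. Using (6) once more,
$$e(\hat f_1)\le c\lambda,\qquad d(\hat f_1,f^*)\le c\lambda^\beta.\tag{10}$$
This proves (iii). ∎

**Proof of Theorem 4:** Condition on the training data, and write $e_i=e(\hat f_i)$ and $d=d(\hat f_1,\hat f_2)$.

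Suppose $e_2\le e_1$. Given $N_1+N_2$, the difference $N_2-N_1$ is a sum of that many independent signs with nonpositive mean. By Hoeffding's inequality, $\hat f_1$ is selected with probability at most $\exp(-t)$. In all cases, therefore, $e(\tilde f)\le e_2$ except with that probability.

It remains to show $e(\tilde f)\le c\lambda$, for which we may assume $\lambda\le1$. By Bernstein's inequality, except with probability $2\exp(-t)$,
$$N_1+N_2\le c(n_ld+t),\qquad N_2-N_1\ge n_l(e_2-e_1)-c\big(\sqrt{n_ldt}+t\big).$$
If $\hat f_2$ is selected, these give $e_2\le e_1+c(\sqrt{dt/n_l}+t/n_l)$.

Except with probability $2\exp(-t)$ over the training data, both (10) and the conclusion of Lemma 8, with $g^*=f^*$, hold. Then (4), (6) and (9) give $d(\hat f_2,f^*)\le c(e_2+t/n_u)^\beta$, so $d\le c(e_2+\lambda)^\beta$. Since $t/n_l\le\lambda^{2-\beta}$, selection of $\hat f_2$ implies
$$e_2\le c\lambda+c(e_2+\lambda)^{\beta/2}\lambda^{1-\beta/2},$$
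and hence $e_2\le c\lambda$. If $\hat f_1$ is selected, (10) applies directly. ∎

**Proof of Theorem 5:** Since $0\le U/2\le1$, we have $E\exp(U(g^*)/2)\le\exp(\xi)$. By Markov's inequality, $\sum_jU(g^*(X_j))\le2n_u\zeta$ except with probability $\exp(-t)$. Step 1 of the proof of Theorem 2 then applies, and (8) gives $P_uU(\hat g)\le2\zeta M^2/R^2\le c\zeta$.

Apply Lemma 11 to the unlabeled sample, with $\ell(h)=I(|h(X)|\le9/16)$ and $\kappa=1/2$. Except with probability $\exp(-t)$,
$$\tfrac14P(|\hat g(X)|\le1/2)\le P_uI(|\hat g|\le5/8)+\frac{1+512M^2\log(2n_u)+2t}{n_u}\le c\zeta.$$
By (9), $EU(4\hat f)\le2P(|\hat g(X)|\le1/2)\le c\zeta$. Now apply the hypothesis to $4\hat f$. ∎

**Proof of Theorem 6:** Write $\alpha=\alpha_g$ and $\omega=\sqrt{t/n_u}$, and assume $\omega\le1$. Decreasing $\gamma$ preserves Assumption C. So we may assume $\alpha\gamma\le1/2$ without changing $\chi$.

**Step 1:** Let $\Gamma(g)=E|\eta|-E[YT(g/m_0)]$. Pointwise comparison gives
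$$\Gamma(g)\ge e(g),\qquad\Gamma(g^*)\le2E|\eta|I(\sigma g^*<m_0)\le e_0/4.$$
By Lemma 10, except with probability $c\exp(-n_l/c)$, the empirical mean of $YT(g/m_0)$ is within $e_0/8$ of its expectation for all $\|g\|\le R$. Then $g^*\in\hat{\mathcal G}$, and every $g\in\hat{\mathcal G}$ has $e(g)\le\Gamma(g)\le e_0$. Thus (7) applies to $\hat g_\mu$. Applied to $g^*$, it gives $e(g^*)\le\Delta$.

**Step 2:** Put $\bar s=\Delta+\omega^{2\chi}$ and $r_0=\omega+\bar s^\gamma$. Since $2\chi=\alpha/(1-\alpha\gamma)\le2\alpha$, we have $\omega^{2\alpha}\le\bar s$ and $\omega^\alpha\le\bar s^{1-\alpha\gamma}$. Hence $(r_0\omega)^\alpha\le c\bar s$. Define
$$\Lambda=\max(1,\|\hat g_\mu-g^*\|/r_0),\qquad L=\max(1,e(\hat g_\mu)/\bar s).$$
Apply Lemma 10 to $U$ with center $g^*$, radius $2^jr_0$ and confidence parameter $t+j$, for every $j\ge1$. Because $g^*\in\hat{\mathcal G}$, except with probability $\exp(-t)$,
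$$Q(\hat g_\mu)-Q(g^*)\le c\,r_0\omega\Lambda\sqrt{1+\log\Lambda}.\tag{11}$$

Assumption C gives $d(\hat g_\mu,g^*)\le2a_4(L\bar s)^\gamma$. If $\Lambda>1$, Lemma 9 and (11) yield
$$\Lambda r_0\le c\big(\omega\sqrt{1+\log\Lambda}+L^\gamma\bar s^\gamma\big).$$
Thus $\Lambda\le cL^\gamma$ in all cases. Substituting this into (11) and (7) gives
$$L\le1+cL^{\alpha\gamma}(1+\log L)^{\alpha/2}.$$
As $\alpha\gamma\le1/2$, this forces $L\le c$. ∎

**Proof of Theorem 7(i):** On the unit ball of $\ell_2$, take $K(x,z)=(1+\langle x,z\rangle)/2$. A function $f=b+\langle w,\cdot\rangle$ has $\|f\|^2=2(b^2+\|w\|^2)$.

Set $R=5$, $m_0=1$ and $a_1=a_3=3^{\max(\alpha_f,\alpha_g)}$. Choose $e_0\le1/4$ as Assumption A requires, which fixes $B$. Choose $L\ge2$ with $(L/(2B))^\alpha\ge3B^2$ for $\alpha\in\{\alpha_f,\alpha_g\}$, and set $a_2=4L$. For a small constant $c_0$, put
$$\epsilon=c_0s_n,\quad q=L\epsilon^\beta,\quad\eta_0=\epsilon/q\le\tfrac12,\quad p=\min\big(q,\tfrac1{8n}\big),\quad N=\big\lfloor\tfrac1{6q}\big\rfloor.$$

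**Step 1:** Let $v_0,\dots,v_N$ be orthonormal. For $1\le j\le N$, define $P_j$ as follows.

- Each $v_k$ with $k\ge1$ has mass $q$. We set $\eta(v_j)=\eta_0$, and $\eta(v_k)=-\eta_0$ for $k\ne j$.
- The segment from $v_j$ to $v_0$ carries uniform mass $p$. So does the segment from $v_k$ to $0$, for each $k\ne0,j$. Inside the segments, $\eta=0$.
- The points $0$ and $v_0$ share the remaining mass equally, with $\eta(0)=-1$ and $\eta(v_0)=1$. Each has mass at least $1/3$.

Hiding one noisy atom among many follows Massart and Nédélec (2006). The segments serve to enforce (7).

The function $f^*=g^*=-1+2\langle v_0+v_j,\cdot\rangle$ has squared norm $18$ and satisfies $e(f^*)=EU(f^*)=0$. It remains to check (5)–(7).

Suppose first that $f(0)>-1/2$ or $f(v_0)<1/2$. Then $e_\psi(f)\ge1/3$, which gives (5) and (6). If also $e(f)\le e_0$, both points are classified correctly, so $EU(f)\ge1/3$ and (7) holds.

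Otherwise, let $m$ be the number of misclassified atoms, so that $e(f)=m\epsilon$. Each misclassified $v_k$ with $k\ne j$ has $\langle w,v_k\rangle\ge1/2$, whence $m\le1+2\|f\|^2$. The signs of $f$ and $f^*$ can differ only on the misclassified atoms and their segments. Thus
$$d(f,f^*)\le2mq=2L(m\epsilon)^\beta m^{1-\beta},$$
which gives (6).

If moreover $\|f\|\le B$ and $m\ge1$, then $e(f)\le3B^2\epsilon$. The function $f$ has a zero on some segment and varies by at most $B$ along it, so $EU(f)\ge p/(2B)$. By (4), it suffices for (5) and (7) to have
$$3B^2\epsilon\le\Delta+\Big(\frac p{2B}\Big)^{\alpha_g},\qquad\text{and}\qquad3B^2\epsilon\le\Big(\frac p{2B}\Big)^{\alpha_f}\ \text{ if }\alpha_f>1.$$
If $p=q$, these follow from the choice of $L$ and from $\beta\max(\alpha_f,\alpha_g)\le1$. If $p=1/(8n)\ge1/(16n_u)$, they follow from (2) for small $c_0$.

**Step 2:** Let $\bar P$ have the average of the $N$ input marginals. Give it $\eta=-\eta_0$ at $v_1,\dots,v_N$, and $\eta$ as above elsewhere. The Kullback–Leibler divergence of the input marginal of $P_j$ from that of $\bar P$ is
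$$p\log N+(N-1)p\log\frac N{N-1}\le p(\log N+1).$$
Each label adds $q\eta_0\log\frac{1+\eta_0}{1-\eta_0}\le4q\eta_0^2\le4\epsilon^{2-\beta}$.

Now $s_n\le(\log n_l/n_l)^{1/(2-\beta)}\le n_l^{-1/4}$. So the divergence for the whole sample is at most $(\log N+1)/8+4c_0\log n_l$. For small $c_0$, we also have $\log N\ge\frac\beta4\log n_l+4$. If $c_0\le\beta/128$, the divergence plus $\log2$ is therefore at most $\frac12\log N$.

By Fano's inequality, any estimate of $j$ errs with probability at least $1/2$ under some $P_j$. A classifier with regret below $\epsilon$ classifies every atom correctly and so identifies $j$. ∎

**Proof of Theorem 7(ii):** Take $K(x,z)=(1+xz)/2$ on $[-1,1]$, with $R=1$, $e_0=1/4$, $m_0=1/10$ and $a_4=3$. Write $\alpha=\alpha_g$, and put
$$\bar s=\min\big(n_l^{-1/(2-\gamma)},\max(\Delta,n_u^{-\chi})\big),\quad q=\frac{\bar s^\gamma}{20},\quad\eta_0=\frac{\bar s^{1-\gamma}}2,\quad v=\frac1{10\sqrt n}.$$
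Under $P_\pm$, the points $1,-1,0$ have masses $(1-q)/2\pm v$, $(1-q)/2\mp v$ and $q$. The corresponding values of $\eta$ are $1$, $-1$ and $\pm\eta_0$. An error at $0$ costs $\bar s/40$, and any other error costs more than $1/3$. This gives Assumption C.

We check Assumption B for $P_+$, the other case being symmetric. If $e(g)\le e_0$, then $g$ is correct at $\pm1$. So $E[\mathrm{Sign}(g(X))K(X,\cdot)]$ equals
$$m_\pm(x)=\tfrac12\big(2v\pm q+(1-q)x\big),$$
according to the sign of $g(0)$. Since $U(z)\ge2-2|z|$,
$$Q(g)\ge2-\tfrac12\|m_\pm\|^2+2\|g-m_\pm/2\|^2,$$
with equality if $\|g\|\le1$.

The function $g^*=m_+/2$ has norm at most $1/2$, is positive at $0$, and satisfies $\sigma g^*\ge m_0$ at $\pm1$. It is therefore a local minimizer of $Q$, and $E|\eta|I(\sigma g^*<m_0)\le\bar s/40\le e_0/8$. If $g$ errs only at $0$, then
$$Q(g)-Q(g^*)\ge2vq+\tfrac18(2v-q)_+^2\ge\tfrac18v\max(v,q).$$

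If $\bar s\le\Delta$, then (7) is immediate. Otherwise $\bar s\le n_u^{-\chi}$. This gives $\bar s\le cv^{2\alpha}$ when $\alpha\gamma\ge1/2$, and $\bar s\le c(vq)^\alpha$ when $\alpha\gamma<1/2$. So (7) holds with $a_3$ depending only on $\alpha$.

The divergence between the two sampling distributions is at most $24nv^2+4n_lq\eta_0^2<1/2$. By Pinsker's inequality, every estimator errs at $0$ with probability at least $1/4$ under one of them. ∎

**Lemma 8** *(Margin of the SPSI solution) Suppose that some $g^*$ has $\|g^*\|\le R$ and $|g^*(X)|\ge1$ almost surely. Then for $t\ge1$, $EU(4\hat f_2)\le ct/n_u$ with probability at least $1-\exp(-t)$, where $c$ depends only on $M$.*

**Proof:** Condition on the labeled sample. For $u=(f,g)$, define the Hilbert norm $\|u\|_*^2=C_3\|f-g\|^2+\|g\|^2$. Let $\epsilon=1/(144M^2)$.

Inequality (8) holds here, since it does not use the bound on $e_\psi(g^*)$. It shows that the minimizer $\hat u=(\hat f_2,\hat g)$ lies in $\mathcal B=\{\|u\|_*\le M\}$. It also gives $U(\hat g(X_j))\le M^2/(2C_2)=2\epsilon$, that is,
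$$|\hat g(X_j)|\ge1-\epsilon\quad\text{for every unlabeled }X_j.\tag{12}$$

*Initial cells.* The operator $\Sigma=P_l[K(X,\cdot)\otimes K(X,\cdot)]$ has trace at most one. Let $\Pi$ project onto its eigenspaces with eigenvalues above $(\epsilon/(8M))^2$. Then $\Pi$ has rank at most $(8M/\epsilon)^2$.

On $\mathcal B$ we have $\|f\|\le2M$. Cover the ball of radius $2M$ in the range of $\Pi$ by at most $N_0$ closed balls of radius $\epsilon/4$, where $N_0$ depends only on $M$. The initial cells are their nonempty preimages in $\mathcal B$ under $(f,g)\mapsto\Pi f$. They are closed and convex. Any two members of one cell satisfy
$$P_l|f-f'|\le\|\Sigma^{1/2}(f-f')\|\le\epsilon.\tag{13}$$

Call the element $u$ of least norm in a cell its center. By convexity,
$$\|u'\|_*^2\ge\|u\|_*^2+\|u'-u\|_*^2\quad\text{for every }u'\text{ in the cell}.\tag{14}$$

*Branching.* Say that $x$ violates a cell if its center $(f,g)$ has $|g(x)|<1-2\epsilon$. While some unlabeled point violates a current cell, select the earliest such point $x$. Replace every cell that $x$ violates by its intersections with
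$$\{g(x)\ge1-\epsilon\}\qquad\text{and}\qquad\{g(x)\le-1+\epsilon\},$$
discarding empty sets.

The center of a new cell is at distance at least $\epsilon$ from the center of its parent. By (14), its squared norm is larger by at least $\epsilon^2$. This is the norm increment familiar from Perceptron and coreset arguments. No cell therefore has depth above $M^2/\epsilon^2$, and the procedure stops after at most $k=N_02^{\lfloor M^2/\epsilon^2\rfloor+1}$ selections.

Let $A$ be the set of inputs that violate some final cell. It contains no unlabeled point.

*Probability of $A$.* The procedure runs identically on any subsequence containing the selected points, so the block argument of Bousquet et al. (2020) applies. Assume $n_u\ge2k$, since otherwise the lemma is trivial. Split the unlabeled sample into $2k$ blocks, each of size at least $n_u/(4k)$.

Some $k$ blocks contain all the selected points. The set produced from those blocks alone equals $A$, and it misses the remaining points, of which there are at least $n_u/4$. For a fixed choice of $k$ blocks, the set produced is independent of the remaining points. A union bound gives
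$$P\big(P_X(A)>z\big)\le4^k\exp(-n_uz/4).$$
Thus $P_X(A)\le4(k\log4+t)/n_u$ with probability at least $1-\exp(-t)$.

*Distance from $\hat u$ to a center.* By (12), $\hat u$ belongs to a final cell. Let $u=(f,g)$ be its center. The pair $u/(1-2\epsilon)$ has no unlabeled loss. Scaling $f$ up does not increase the ψ-loss, so by (13) the labeled term of this pair exceeds that of $\hat u$ by at most $2W\epsilon$.

Since $(1-2\epsilon)^{-2}\le1+8\epsilon$, optimality of $\hat u$ and (14) give
$$\|\hat u-u\|_*^2\le\|\hat u\|_*^2-\|u\|_*^2\le4W\epsilon+8\epsilon M^2\le9\epsilon M^2=1/16.$$
Hence $\|\hat g-g\|\le1/4$, and $\|\hat f_2-g\|\le1/2$ by (9). Outside $A$ we have $|g|\ge3/4$, so $|4\hat f_2|\ge1$. Therefore $EU(4\hat f_2)\le2P_X(A)$. ∎

The next inequality parallels the use of margin conditions for $k$-means by Levrard (2015).

**Lemma 9** *Given $g^*$, let $\tau=\mathrm{Sign}(g^*)$ and*
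$$F(g)=E[2\max(|g|,1)-2\tau g]+\tfrac\mu2\|g\|^2.$$
*If $g^*$ is a local minimizer of $Q$, then it minimizes $F$. If $g^*$ minimizes $F$, then for all $g$,*
$$Q(g)-Q(g^*)\ge\tfrac\mu2\|g-g^*\|^2-4\|g-g^*\|\,d(g,g^*).$$

**Proof:** Since $U(z)=2\max(|z|,1)-2|z|$, we have $F(g)-Q(g)=4E(-\tau g)_+$. This difference is nonnegative and vanishes at $g^*$. So if $g^*$ is a local minimizer of $Q$, it is a local, hence global, minimizer of the convex function $F$.

Strong convexity gives $F(g)-F(g^*)\ge\frac\mu2\|g-g^*\|^2$. Finally, $(-\tau g)_+\le\|g-g^*\|\,I(\mathrm{Sign}\,g\ne\tau)$. ∎

In the last two lemmas, which are standard, $P_m$ is the mean over $m\ge2$ independent observations.

**Lemma 10** *Let $\phi(z;x,y)$ be $L$-Lipschitz in $z$, and write $\phi(g)=\phi(g(X);X,Y)$. For $g_0\in\mathcal F$, $r>0$ and $t\ge1$, with probability at least $1-\exp(-t)$,*
$$\sup_{\|g-g_0\|\le r}\big|(P_m-E)(\phi(g)-\phi(g_0))\big|\le6Lr\sqrt{t/m}.$$

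**Proof:** Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) bound the mean of the supremum by $4Lr/\sqrt m$. Changing one observation changes the supremum by at most $2Lr/m$. The bounded differences inequality therefore adds $Lr\sqrt{2t/m}$. ∎

**Lemma 11** *(Gaussian PAC-Bayes bound; compare Langford and Shawe-Taylor, 2002, and McAllester, 2003) Let $(\varphi_k)$ be an orthonormal basis of $\mathcal F$. For $f\in\mathcal F$, put $h=f+\nu\sum_kZ_k\varphi_k$, defined pointwise, where the $Z_k$ are independent standard normal variables and $\nu^{-2}=512\log(2m)$. Then for each $x$,*
$$P_h\big(|h(x)-f(x)|>1/16\big)\le1/m.$$
*Let $\ell(h)=\ell(h(X);X,Y)$ satisfy $|\ell|\le2$, and let $0<\kappa\le1/2$. With probability at least $1-\exp(-t)$, for all $f\in\mathcal F$,*
$$E_hE\ell(h)\le E_hP_m\ell(h)+\kappa E_hE\ell(h)^2+\frac{256\|f\|^2\log(2m)+t}{m\kappa}.$$

**Proof:** The first claim is a normal tail bound, since $h(x)-f(x)$ has variance at most $\nu^2$.

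Let $G(h)=m\kappa\big(E\ell(h)-P_m\ell(h)-\kappa E\ell(h)^2\big)$. The inequality $\exp(-z)\le1-z+z^2$ for $|z|\le1$ gives $E\exp G(h)\le1$ for each fixed $h$. Let $\pi_f$ be the law of the coefficients of $h$. By Markov's inequality, $\int\exp(G)\,d\pi_0\le\exp(t)$ with probability at least $1-\exp(-t)$.

On that event, the Donsker–Varadhan inequality gives, for every $f$,
$$\int G\,d\pi_f\le\mathrm{KL}(\pi_f,\pi_0)+t=\frac{\|f\|^2}{2\nu^2}+t.$$
Dividing by $m\kappa$ completes the proof. ∎

## Appendix B. Verification of the Assumptions in the Theoretical Examples

**Linear learning:** The slab provides an affine $g^*$ with $\sigma g^*\ge1$ almost surely. Take $R=\max(1,\|g^*\|)$, $m_0=1$ and $e_0=\eta_0/4$.

Let $\|g\|\le B$ and $e(g)\le e_0$. Fix a mixture component, and let $p$ be the probability under it that $\mathrm{Sign}\,g\ne\sigma$. Then $p\le1/2$. Suppose $p>0$. The law of $\sigma g$ under this component is log-concave and not a point mass. So its distribution function $G$ is continuous and log-concave, with $G(0)=p$ and $G(B)=1$. Hence
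$$G(1/2)\ge p^{1-1/(2B)}\ge2^{1/(2B)}p.$$
The mean of $U(g)$ under the component is at least $G(1/2)-G(0)\ge(2^{1/(2B)}-1)p$. Averaging over the two components gives $e(g)\le cEU(g)$, which is (7).

**Kernel learning:** Assumption C holds because $d(g,\sigma)=e(g)/\eta_0$.

Let $m=E[\sigma(X)K(X,\cdot)]$ and $g^*=m/2$, so that $\|g^*\|\le1/2$. By symmetry, $m(x)=\frac12m_1(x_{(1)})m_2(x_{(2)})$, where
$$m_1(u)=\int_0^1\big(k(u-z)-k(u+z)\big)q(z)\,dz,\qquad m_2(u)=Ek(u-X_{(2)})\ge k(2).$$
For $u,z\in[0,1]$, the difference $k(u-z)-k(u+z)$ equals
$$2\exp\Big(-\frac{u^2+z^2}{2\varsigma^2}\Big)\sinh\frac{uz}{\varsigma^2}\qquad\text{or}\qquad2\exp(-\max(u,z))\sinh(\min(u,z))$$
for the two kernels. Both are at least a positive multiple of $uz$. Since $m_1$ is odd, $\sigma(x)g^*(x)\ge b|x_{(1)}|$ for some $b>0$.

It follows that $\mathrm{Sign}\,g^*=\sigma$ almost surely. With $\mu=4$, the function $F$ of Lemma 9 equals $2-2\langle m,g\rangle+2\|g\|^2$ on $\{\|g\|\le1\}$. By convexity, $g^*$ minimizes $F$.

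Write $r=\|g-g^*\|$. Then $d(g,g^*)\le P(|g^*|\le r)\le(r/b)^{\theta+1}$. If $e(g)\le e_0$, we also have $d(g,g^*)\le e_0/\eta_0$. Thus, for small $e_0$,
$$d(g,g^*)\le(e_0/\eta_0)^{\theta/(\theta+1)}\,r/b\le r/4.$$
Lemma 9 now gives $Q(g)-Q(g^*)\ge r^2$, and so
$$e(g)\le b^{-(\theta+1)}\big(Q(g)-Q(g^*)\big)^{(\theta+1)/2}.$$
This is (7). Every $g$ near $g^*$ has $e(g)\le e_0$, so $g^*$ is a local minimizer of $Q$. Taking $R=1$ and $m_0$ with $(m_0/b)^{\theta+1}\le e_0/8$ completes Assumption B.

## References

M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *J. ACM*, 57(3), 2010.

O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

S. Frei, D. Zou, Z. Chen and Q. Gu. Self-training converts weak learners to strong learners in mixture models. In *AISTATS*, 2022.

A. Grønlund, L. Kamma and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In *ICML*, 2020.

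S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. In *ALT*, 2021.

S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. In *NeurIPS*, 2019.

S. Hanneke and S. Kpotufe. Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189, 2024.

J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In *NIPS*, 2002.

K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

C. Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. *Ann. Statist.*, 43:592–619, 2015.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 34:2326–2366, 2006.

D. McAllester. Simplified PAC-Bayesian margin bounds. In *COLT*, 2003.

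P. Rigollet. Generalization error bounds in semi-supervised classification under the cluster assumption. *J. Machine Learning Research*, 8:1369–1392, 2007.

A. Singh, R. Nowak and X. Zhu. Unlabeled data: now it helps, now it doesn't. In *NIPS*, 2008.

A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 32:135–166, 2004.

J. Wang and X. Shen. Large margin semi-supervised learning. *J. Machine Learning Research*, 8:1867–1891, 2007.

J. Wang, X. Shen and W. Pan. On efficient large margin semisupervised learning: method and theory. *J. Machine Learning Research*, 10:719–742, 2009.
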